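# Sharp Bounds for the Repetition Problem in Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Lam, So, and Shi (2021) measure repetition in a Markov generation model by the Average Repetition Probability (ARP). Their main theorem bounds it by a nuclear norm divided by a smallest singular value, and this bound deteriorates when some words have high inflow. Under the same hypothesis, we prove a bound that is never larger, can be smaller by a factor proportional to the vocabulary size $n$, and is optimal in its parameters. High inflow carries no penalty in it. Then, since the ARP can be near zero while repetition is almost certain, we turn to the actual probability $P$ of a repetition. For every sub-transition matrix $B$, we prove $P\le\|B\|_F^2/n$, which is exactly optimal, and $P\le\frac52\|B^2\|_*/n$, which is optimal up to the constant. Finally, we extend the ARP bound to arbitrary step-dependent transition matrices and determine the worst-case variance of the ARP under random perturbations.

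## 1 Introduction

Text generation systems often produce the same fragment several times in a row (Holtzman et al. 2020; Welleck et al. 2020). Proposed causes include the training objective (Welleck et al. 2020), self-reinforcement (Xu et al. 2022), and repetition in the training data (Li et al. 2023).

Fu et al. (2021) give a quantitative account. For a Markov generation model with sub-transition matrix $B$ and sparsity $\zeta$, they define the ARP $R$ and prove that, if $\zeta n>\rho(B^2)$,

$$R\le U:=\frac{\|B^2\|_*}{\sigma_n(\zeta nI-B^2)}.\tag{1}$$

The denominator can be small when many words lead to the same word, and they identify this high inflow as a cause of repetition. Later experiments question this explanation (Li et al. 2023; Vera Zúñiga 2026), but we know of no improvement of (1). Two questions remain. Is the loss caused by inflow necessary? Does a bound like (1) hold for the probability that the generated text really repeats?

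To answer the first question, we determine the largest possible ARP given the sparsity, the spectral radius, and a balanced nuclear norm. The loss disappears, and in a second bound excess inflow even enters with a negative sign. To answer the second question, we decompose the text into loops and charge their probabilities to individual transitions. This shows that, up to a factor $5/2$, (1) holds for the actual probability with its denominator raised to $n$. Furthermore, we treat general generation models, where we correct and sharpen the concentration theorem of Fu et al.

## 2 Theoretical Framework

We first define the two measures of repetition. Then, we bound each of them for Markov generation models. Finally, we let the transition matrix change at every step.

### 2.1 Definitions

A Markov generation model on $n$ words is given by a sub-stochastic matrix $B$, that is, a nonnegative matrix with row sums at most 1. Word $i$ is followed by word $j$ with probability $B_{ij}$, and generation stops with probability $b_i=1-\sum_jB_{ij}$. The sparsity $\zeta$ is the fraction of positive entries of $B$. We write

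$$d=\zeta n,\qquad M=B^2,\qquad \rho=\text{the spectral radius of }M.$$

Singular values are $\sigma_1\ge\dots\ge\sigma_n$. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$.

**Definition 2.1** (Average Repetition Probability; Fu et al. 2021). $R=\sum_{k\ge1}d^{-k}\operatorname{tr}(M^k)$.

This formula is derived by treating all loops of a given length at a given word as equally likely. The next definition makes no such approximation.

**Definition 2.2** (Exact Repetition Probability). Start the model at $w_0=i$. Let $P_i$ be the probability that, for some $k\ge1$, it generates words $w_1,\dots,w_{2k}$ with $w_{t+k}=w_t$ for all $0\le t\le k$. The exact repetition probability is $P=\frac1n\sum_iP_i$.

The event is that a repetition subsequence, in the sense of Fu et al., starts at $w_0$. Like $R$, the quantity $P$ gives every starting word the same weight.

**Definition 2.3** (Balanced Nuclear Norm and Matching Weight). Let

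$$\nu=\inf_D\|DMD^{-1}\|_*,\qquad \alpha=\max_\pi\sum_iM_{i,\pi(i)},$$

where $D$ ranges over positive diagonal matrices and $\pi$ over permutations.

Both quantities are at most $\|M\|_*$. For $\alpha$, this holds because permutation matrices are orthogonal.

### 2.2 Average Repetition Probability Upper Bounds

If $\rho=0$, then $R=0$. Otherwise we have the following improvement of (1).

**Theorem 1.** *Suppose $d>\rho>0$. Then $\rho\le\nu\le n\rho$. With $m=\lfloor\nu/\rho\rfloor$ and $\eta=\nu-m\rho$,*

$$R\le\frac{m\rho}{d-\rho}+\frac{\eta}{d-\eta}\le\frac{\nu}{d-\rho}\le\frac{\|B^2\|_*}{d-\rho}\le U.\tag{2}$$

*The first bound is optimal. Fix $n$, $d\in[1,n]$ with $dn$ an integer, $\rho_0\in(0,1)$, and $\nu_0\in[\rho_0,n\rho_0]$. There is a sequence of models with this $n$ and $d$ along which $\rho\to\rho_0$, both $\nu$ and $\|B^2\|_*$ tend to $\nu_0$, and $R$ tends to the first bound evaluated at $(\rho_0,\nu_0)$.*

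Appendix A.1 contains the proof. Since $\rho\le1$, the denominators in our bounds are at least $d-1$, whatever the inflows are. The two corollaries of Fu et al. have the following counterparts, proved in Appendix A.2.

**Corollary 1.1.** *If $d>\rho$ and $\mu_i$ is the mean of row $i$ of $B$, then*

$$R\le\frac{\|B\|_F^2}{d-\rho}=\frac{\sum_{i,j}(B_{ij}-\mu_i)^2+\frac1n\sum_i(1-b_i)^2}{d-\rho}.$$

Besides improving the denominator of their variance bound, this removes a factor $\sqrt{\operatorname{rank}M}$ and divides the second sum by $n$.

**Corollary 1.2.** *Let $\mathrm{out}_i=\sum_jM_{ij}$, $\mathrm{in}_j=\sum_iM_{ij}$, and $o=\max_i\mathrm{out}_i$. If $d>o$, then*

$$R\le\frac{\sum_j\max_iM_{ij}}{d-o}\le\frac{\sum_i\mathrm{out}_i-\sum_j\max\{\mathrm{in}_j-o,\,0\}}{d-o}.$$

Only the strongest two-step predecessor of each word contributes to the first bound. For fixed outflows, excess inflow lowers the second bound.

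### 2.3 Exact Repetition Probability Upper Bounds

A bound on $R$ does not by itself bound $P$: Section 4 gives models with $R\approx n^{-2}$ and $P\approx1$. Nevertheless, the numerators above do control $P$.

**Theorem 2.** *Every Markov generation model satisfies*

$$P\le\frac{\|B\|_F^2}{n}\tag{3}$$

*and*

$$P\le\frac1n\Big(\sum_iB_{ii}^2+\frac32\alpha\Big)\le\frac{5\alpha}{2n}\le\frac52\cdot\frac{\|B^2\|_*}{n}.\tag{4}$$

*For every $t\in[0,n]$, some model has $nP=\|B\|_F^2=\alpha=\|B^2\|_*=t$.*

Appendix A.3 contains the proof. The theorem covers repetitions of all lengths and needs no condition on sparsity or on the spectrum.

The right side of (3) is the probability that two independent successors of a uniformly chosen word are the same word. Thus, reducing the row variances or increasing the stopping probabilities reduces an optimal bound on actual repetition, as Fu et al. argued for the ARP. In (4), a word with many predecessors is matched to only one of them. Since $\sigma_n(dI-M)\le\zeta n$ whenever (1) applies, (4) also gives $P\le\frac52\zeta U$.

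### 2.4 Extension to General Generation Model

Fu et al. represent a general generation model by a matrix $B'_k=B+T_k$ at step $k$. Keeping $d$ fixed, they define

$$R'=\sum_{r\ge1}d^{-r}\operatorname{tr}(B'_1\cdots B'_{2r}).$$

They control $R'$ for small independent perturbations. The nuclear norm bound in fact needs neither smallness nor independence.

**Theorem 3.** *Let $d>1$, let $B'_1,B'_2,\dots$ be any sub-stochastic matrices, and put $M_k=B'_{2k-1}B'_{2k}$. Then*

$$R'\le\sum_{r\ge1}d^{-r}\Big(\prod_{k=1}^r\|M_k\|_*\Big)^{1/r}\le\frac{\sup_k\|M_k\|_*}{d-1}.$$

For random perturbations, we find the worst-case variance exactly.

**Theorem 4.** *Suppose that all rows of all $T_k$ are independent, with mean zero and covariance $\preceq\delta^2I$. Put $\tau=n\delta^2$.*

*(a) If $d>1+\tau$, then $R'$ converges almost surely and in $L^2$, $\mathbb ER'=R$, and*

$$\operatorname{Var}R'\le V:=\frac{d^2\,\tau(2+\tau)}{(d-1)^2\,(d^2-(1+\tau)^2)}.$$

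*Hence $\Pr(|R'-R|\ge a)\le V/a^2$ for $a>0$. For independent entries of variance $\delta^2$, the supremum of $\operatorname{Var}R'$ over models with the given $n$ and $d$ equals $V$.*

*(b) If $d>1$ and every $B'_k$ is almost surely sub-stochastic, then for $a>0$,*

$$\Pr(|R'-R|\ge a)\le2\exp\Big(-\frac{a^2}{2v+\frac{2a}{3(d-1)}}\Big),\qquad v=\frac{2\tau d^2}{(d-1)^2(d^2-1)}.$$

Appendices A.4 and A.5 contain the proofs. Theorem 2 of Fu et al. assumes independent entries, $\tau<1$, $d>4$, and $\sum_iB_{ij}^2<1$. It states the tail bound $3d\delta^2/(a^2(d-4)(d-1))$. The last equality of its variance calculation drops a factor $n$, and Appendix A.6 shows that the statement is false as printed. Once that factor is restored, part (a) is smaller by a factor of more than $d$. It also removes the column condition and lowers the threshold from $4$ to $1+\tau$, where the worst-case variance diverges.

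## 3 Rebalanced Encoding

The rebalanced encoding of Fu et al. merges word pairs with the aim of making every transition probability at most some $\gamma<1$. If $B$ meets this target, then

$$R\le\frac{n\gamma}{d-\rho}\quad(\text{when }d>\rho),\qquad P_i\le\frac{\gamma^2}{1-\gamma}\quad\text{for every }i.$$

The first inequality is Corollary 1.1 with $\|B\|_F^2\le n\gamma$. For the second, the loops of length $k$ at $i$ have total probability $(B^k)_{ii}\le\gamma$, and each is repeated with probability at most $\gamma^k$. Summing $\gamma^{k+1}$ over $k\ge1$ proves the claim. So the cap on individual transitions justifies the method, even if large inflows remain.

## 4 Case Study

**High Inflow.** Let every word move uniformly to the same $d\ge2$ hub words. Then $M=B$ is idempotent of rank one, $\rho=1$, and $R=1/(d-1)$. Take $D_{ii}=1$ on the hubs and let $D_{ii}\to0$ elsewhere. This gives $\nu=1$, so Theorem 1 is exact. On the other hand,

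$$\|M\|_*=\sigma_1(M)=\sqrt{n/d},\qquad (dI-M)^{-1}=\frac Id+\frac{M}{d(d-1)}.$$

The norm $\sigma_1$ is entrywise monotone on nonnegative matrices, so $U\ge(n/d^2)R$. For fixed $d$, (1) loses a factor of order $n$.

**Repetition Missed by the ARP.** Let $3\mid n$, let $C$ be a permutation matrix made of 3-cycles, and let $B=(1-\varepsilon)C+\varepsilon\mathbf 1\mathbf 1^\top/n$. Here $d=n$. As $\varepsilon\to0$, we have $R\to n/(n^3-1)$, while $P\ge(1-\varepsilon)^6\to1$. Bound (3) tends to the correct value 1.

## 5 Related Works

The closest work is Fu et al. (2021), whose framework we adopt. Li et al. (2023) find that merging only the repetitive high inflow pairs works about as well as merging all of them. Vera Zúñiga (2026) finds that inflow does not select the endpoints of short-window greedy decoding once frequency is controlled. Our bounds are consistent with both observations. Chen and Wang (2026) study the complementary problem of escaping a loop that has already formed. Gabric and Shallit (2019) study the probability that a uniformly random string has a square prefix. Lemma 1 below estimates this probability for non-uniform letters, which in our case are loops.

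Several of our tools are classical. Theorems 1 and 3 rest on the inequalities of Weyl and Horn (see Horn and Johnson 1991), and diagonal balancing goes back to Osborne (1960). Lemma 3 uses the standard occupation measure of an excursion (Norris 1997, §1.7). Kathuria, Mukherjee, and Srivastava (2020) use a Doob martingale and a Freedman inequality for random matrix products, as we do in Theorem 4.

## 6 Conclusions

We obtain the optimal form of the ARP bound and show that it needs no inflow penalty. We also prove bounds of the same shape for the actual probability of repetition and determine the worst-case variance under perturbation. We do not know whether the constant $5/2$ in $P\le\frac52\|B^2\|_*/n$ can be lowered to 1. Our results concern fixed or step-dependent transition matrices. They do not cover models that copy from their history.

## References

Chen, Y.; and Wang, X. 2026. When Do Repetition Loops Lock? Truncation Sampling, Bounded Penalties, and a Blind Spot in DRY. arXiv:2610.24715.

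Freedman, D. A. 1975. On Tail Probabilities for Martingales. *Annals of Probability* 3: 100–118.

Fu, Z.; Lam, W.; So, A. M.-C.; and Shi, B. 2021. A Theoretical Analysis of the Repetition Problem in Text Generation. In *AAAI*. arXiv:2012.14660.

Gabric, D.; and Shallit, J. 2019. Borders, Palindrome Prefixes, and Square Prefixes. arXiv:1906.03689.

Holtzman, A.; Buys, J.; Du, L.; Forbes, M.; and Choi, Y. 2020. The Curious Case of Neural Text Degeneration. In *ICLR*.

Horn, R. A.; and Johnson, C. R. 1991. *Topics in Matrix Analysis*. Cambridge University Press.

Kathuria, T.; Mukherjee, S.; and Srivastava, N. 2020. On Concentration Inequalities for Random Matrix Products. arXiv:2003.06319.

Li, H.; Lan, T.; Fu, Z.; et al. 2023. Repetition In Repetition Out: Towards Understanding Neural Text Degeneration from the Data Perspective. In *NeurIPS*.

Norris, J. R. 1997. *Markov Chains*. Cambridge University Press.

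Osborne, E. E. 1960. On Pre-Conditioning of Matrices. *Journal of the ACM* 7: 338–345.

Vera Zúñiga, N. 2026. What a Cross-Model Fixed-Point Census Can and Cannot Arbitrate About Repetition. arXiv:2609.29507.

Welleck, S.; Kulikov, I.; Roller, S.; et al. 2020. Neural Text Generation with Unlikelihood Training. In *ICLR*.

Xu, J.; Liu, X.; Yan, J.; et al. 2022. Learning to Break the Loop: Analyzing and Mitigating Repetitions for Neural Text Generation. In *NeurIPS*.

# Appendix. Supplementary Material

## A.1 Proof of Theorem 1

We use the Weyl–Horn inequality (Horn and Johnson 1991, §3.3). For $n\times n$ matrices $A_1,\dots,A_r$ and $p>0$, the eigenvalues of their product satisfy

$$\sum_j|\lambda_j(A_1\cdots A_r)|^p\le\sum_j\prod_{k=1}^r\sigma_j(A_k)^p.\tag{5}$$

*Proof.* Put $x_j=|\lambda_j(M)|\in[0,\rho]$. Applying (5) to $DMD^{-1}$ with $r=p=1$ gives $\rho\le\sum_jx_j\le\nu$.

For $t>\rho$, the positive vector $y=\sum_{k\ge0}t^{-k}M^k\mathbf 1$ satisfies $My\le ty$. With $D_{ii}=1/y_i$, the rows of $DMD^{-1}$ have sums at most $t$. The nuclear norm is at most the sum of the Euclidean norms of the rows, so $\nu\le nt$. Hence $\nu\le n\rho$.

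Let $f(x)=x/(d-x)$, which is increasing and convex on $[0,\rho]$ with $f(0)=0$. Then

$$R\le\sum_j\sum_{k\ge1}(x_j/d)^k=\sum_jf(x_j).$$

Increase the $x_j$ within $[0,\rho]$ until their sum is $\nu$. Whenever two of them lie in $(0,\rho)$, move them apart with fixed sum until one reaches an endpoint. Neither operation decreases $\sum_jf(x_j)$, and the final value is $mf(\rho)+f(\eta)$. This is the first inequality of (2). The next two follow from $\eta<\rho$ and $\nu\le\|M\|_*$. By the Perron–Frobenius theorem, $d-\rho$ is an eigenvalue of $dI-M$. So $\sigma_n(dI-M)\le d-\rho$, which gives the last inequality.

For optimality, compute $m$ and $\eta$ from $(\rho_0,\nu_0)$. Let $B_0$ be diagonal, with $m$ entries $\sqrt{\rho_0}$, one entry $\sqrt\eta$ if $\eta>0$, and zeros elsewhere. Let $E$ be a 0–1 matrix with $dn$ ones, including the whole diagonal. For $0<\varepsilon<1$,

$$B=(1-\varepsilon)B_0+\varepsilon E/n\tag{6}$$

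is sub-stochastic and has the prescribed $d$. As $\varepsilon\to0$, continuity gives $\rho\to\rho_0$ and $R=\operatorname{tr}(M(dI-M)^{-1})\to mf(\rho_0)+f(\eta)$. Finally, $\operatorname{tr}M\le\nu\le\|M\|_*$, and both ends tend to $\nu_0$. ∎

## A.2 Proofs of Corollaries 1.1 and 1.2

Corollary 1.1 follows from (2), the inequality $\|B^2\|_*\le\|B\|_F^2$, and the identity $\sum_jB_{ij}^2=\sum_j(B_{ij}-\mu_i)^2+n\mu_i^2$, where $\mu_i=(1-b_i)/n$.

For Corollary 1.2, the row sums of $M^{k-1}$ are at most $o^{k-1}$, so

$$\operatorname{tr}M^k=\sum_j\sum_i(M^{k-1})_{ji}M_{ij}\le o^{k-1}\sum_j\max_iM_{ij}.$$

Multiply by $d^{-k}$ and sum over $k$ to get the first inequality. The second follows from $\max_iM_{ij}\le\min\{o,\mathrm{in}_j\}$ and $\sum_j\mathrm{in}_j=\sum_i\mathrm{out}_i$. ∎

## A.3 Proof of Theorem 2

We first prove three lemmas. The *weight* of a path is the product of its transition probabilities. A *first loop* at $i$ is a path of positive length from $i$ to $i$ with no intermediate visit to $i$. For $j\ne i$, a *first passage* from $j$ to $i$ is a path from $j$ that ends at its first visit to $i$. In each of these families, the weights are probabilities of disjoint events and sum to at most 1.

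Let $c_i$ be the sum of the squared weights of the first loops at $i$. Let $h_{ji}$ be the corresponding sum for first passages from $j$ to $i$, and set $h_{ii}=1$. These numbers lie in $[0,1]$. Splitting off the first step gives

$$\sum_jB_{lj}^2h_{ji}=\begin{cases}h_{li},&l\ne i,\\ c_i,&l=i.\end{cases}\tag{7}$$

Let $e_i$ be the product of the weights of the two heaviest first loops at $i$, with $e_i=0$ if there are fewer than two.

**Lemma 1.** *We have $P_i\le c_i+e_i$ and $P_i\le c_i+\frac{c_i}2\min\{1,3c_i\}$.*

*Proof.* Assume $c=c_i<1$, since otherwise both claims are trivial. The event defining $P_i$ is that the text begins with first loops $L_1\cdots L_mL_1\cdots L_m$ for some $m\ge1$. The case $m=1$ has probability $c$. If the event occurs but not with $m=1$, then $m\ge2$ and $L_1\ne L_2$. Writing $p_L$ for the weight of $L$, we have

$$\sum_{L\ne L'}p_L^2p_{L'}^2\le e_i\sum_{L\ne L'}p_Lp_{L'}\le e_i(1-c).$$

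A union bound gives $P_i\le c+e_i(1-c)\sum_{m\ge2}c^{m-2}=c+e_i$.

Since $e_i\le c/2$, the second claim follows when $c\ge1/3$. When $c\le1/3$, use instead $P_i\le\sum_{m\ge1}c^m\le c+\frac32c^2$. ∎

Define the *slack* of a transition by $\Delta_{ij}=B_{ij}^2(1-h_{ji})\ge0$. The next lemma charges $e_i$ to the transitions leaving and entering $i$.

**Lemma 2.** *For every $i$, $\;2e_i\le\sum_j\Delta_{ij}+\sum_l\Delta_{li}$.*

*Proof.* Assume $e_i>0$ and consider the two heaviest first loops. We use the following fact: if $u,v$ are two members of a nonnegative family with sum at most 1, then the sum of the squares of the family is at most $1-2uv$.

*Case 1: both loops begin with the same step $i\to j$.* The loops are distinct, so $j\ne i$. Their remainders are distinct first passages from $j$ to $i$, with weights $u$ and $v$. Thus $\Delta_{ij}\ge2B_{ij}^2uv=2e_i$.

*Case 2: the first steps differ, and both loops have length at least 2.* Let the first steps have probabilities $x$ and $y$. Let $l\to i$ be the more probable of the two last steps. Then $l\ne i$ and $e_i\le xyB_{li}^2$. By (7), $h_{il}\le\sum_jB_{ij}^2\le1-2xy$. Thus $\Delta_{li}\ge2xyB_{li}^2\ge2e_i$.

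*Case 3: one loop is the single step $i\to i$.* Put $s=B_{ii}$. The other loop begins with a step $i\to j$ of probability $y$, where $0<y\le1-s$. It continues with a first passage of weight $q$, whose last step is $l\to i$ with $l\ne i$. So $e_i=syq$ and $B_{li}\ge q$.

No first passage from $j$ to $i$ is heavier than $q$, by the choice of the two loops. Hence $h_{ji}\le q$. By (7), $h_{il}\le s^2h_{il}+(1-s)^2$, so $h_{il}\le t:=\frac{1-s}{1+s}$. Therefore

$$\Delta_{ij}+\Delta_{li}\ge y^2(1-q)+q^2(1-t).$$

If $q\le t$, then $1-q\ge1-t=\frac{2s}{1+s}\ge s$, and the right side is at least $s(y^2+q^2)\ge2syq$. If $q>t$, then

$$\begin{aligned}
2syq&=2syq^2+(1-q)\cdot2y(sq)\\
&\le2s(1-s)q^2+(1-q)(y^2+s^2q^2)\\
&\le y^2(1-q)+q^2\big(2s(1-s)+s^2(1-t)\big)\\
&=y^2(1-q)+q^2(1-t).
\end{aligned}$$

The last line uses $2s(1-s)+\frac{2s^3}{1+s}=\frac{2s}{1+s}$. ∎

**Lemma 3.** *We have $\sum_{i,j}M_{ij}^2h_{ji}\le\alpha$.*

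*Proof.* Put $Z_{ij}=M_{ij}h_{ji}$. Its row sums are at most 1. We show that its column sums are also at most 1, however large those of $M$ are.

Fix $j$ and start the model at $j$. Let $g_i$ be the expected number of times $t\ge0$ such that $w_t=i$ and none of $w_1,\dots,w_t$ equals $j$. Then $g_j=1$. Splitting off the last step shows that $(gB)_i=g_i$ for $i\ne j$, and that $(gB)_j$ is the probability of returning to $j$. Hence $gB\le g$ entrywise, and $(gM)_j\le1$.

We claim that $h_{ji}\le g_i$. This is clear for $i=j$. For $i\ne j$, let $r\le g_i$ be the probability of reaching $i$ before returning to $j$. A first passage from $j$ to $i$ either never returns to $j$, or consists of a first loop at $j$ avoiding $i$ followed by another first passage. Passages of the first kind have total weight $r$. First loops avoiding $i$ have total weight at most $1-r$. Thus

$$h_{ji}\le r^2+(1-r)^2h_{ji}.$$

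If $r>0$, this gives $h_{ji}\le r/(2-r)\le r$. If $r=0$, the part of any first passage after its last visit to $j$ has weight zero, so $h_{ji}=0$. The claim follows, and $\sum_iZ_{ij}\le(gM)_j\le1$.

A nonnegative matrix with all row and column sums at most 1 is entrywise dominated by a convex combination of permutation matrices (Horn and Johnson 1991, §3.2). Therefore $\sum_{i,j}M_{ij}Z_{ij}\le\alpha$. ∎

*Proof of Theorem 2.* By (7), $\sum_{i,j}\Delta_{ij}=\|B\|_F^2-\sum_ic_i$. Summing Lemma 2 over $i$ gives $\sum_ie_i\le\sum_{i,j}\Delta_{ij}$. By Lemma 1,

$$nP\le\sum_i(c_i+e_i)\le\|B\|_F^2,$$

which is (3).

For (4), write $s=B_{ii}$ and $c_i=s^2+c'$, where $c'=\sum_{l\ne i}B_{il}^2h_{li}$. Since $M_{ij}^2\ge\sum_lB_{il}^2B_{lj}^2$, identity (7) gives $\sum_jM_{ij}^2h_{ji}\ge c'+s^2c_i$. By Lemma 1,

$$P_i\le s^2+c'+\frac{c'+s^2}2\min\{1,3c_i\}\le s^2+\frac32(c'+s^2c_i)\le B_{ii}^2+\frac32\sum_jM_{ij}^2h_{ji}.$$

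Sum over $i$, apply Lemma 3, and use $\sum_iB_{ii}^2\le\operatorname{tr}M\le\alpha\le\|M\|_*$.

Finally, for $B=\sqrt{t/n}\,I$, we have $P_i=t/n$ for every $i$. This proves the last assertion. ∎

## A.4 Proof of Theorem 3

The product $M_1\cdots M_r$ is sub-stochastic, so its eigenvalues satisfy $|\lambda_j|\le1$. By (5) with $p=1/r$ and Hölder's inequality,

$$\operatorname{tr}(M_1\cdots M_r)\le\sum_j|\lambda_j|^{1/r}\le\sum_j\prod_{k=1}^r\sigma_j(M_k)^{1/r}\le\prod_{k=1}^r\|M_k\|_*^{1/r}.$$

Multiply by $d^{-r}$ and sum over $r$. ∎

## A.5 Proof of Theorem 4

For fixed matrices $X$ and $Y$, the assumption on the rows gives

$$\mathbb E[\operatorname{tr}(T_kX)^2]\le\delta^2\|X\|_F^2,\qquad \mathbb E\|XT_kY\|_F^2\le\delta^2\|X\|_F^2\|Y\|_F^2.\tag{8}$$

The second inequality follows by applying the first to each entry of $XT_kY$.

Let $\Pi_k=B'_1\cdots B'_k$ and $\Pi_0=I$. We claim that, for all sub-stochastic $X$ and $Y$,

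$$\mathbb E\|X\Pi_kY\|_F^2\le n(1+\tau)^k.\tag{9}$$

For $k=0$, this holds because a sub-stochastic matrix has squared Frobenius norm at most $n$. For $k\ge1$, expand $B'_k=B+T_k$. The cross term has mean zero, so (8) and induction give

$$\mathbb E\|X\Pi_kY\|_F^2\le\mathbb E\|X\Pi_{k-1}BY\|_F^2+\tau\,\mathbb E\|X\Pi_{k-1}\|_F^2\le n(1+\tau)^k.$$

*Part (a).* By (9), $\|\operatorname{tr}\Pi_{2r}\|_{L^2}\le n(1+\tau)^r$. So the series for $R'$ converges absolutely in $L^2$ and almost surely. Independence gives $\mathbb ER'=R$. Define

$$\omega_k=\sum_{r\ge k/2}d^{-r}=\frac{d^{1-\lceil k/2\rceil}}{d-1},\qquad G_k=\frac1{\omega_k}\sum_{r\ge k/2}d^{-r}B^{2r-k}.$$

Each $G_k$ is sub-stochastic. The martingale $\mathbb E[R'\mid T_1,\dots,T_k]$ has increments

$$\xi_k=\omega_k\operatorname{tr}(T_kG_k\Pi_{k-1}).\tag{10}$$

By orthogonality, (8), and (9),

$$\operatorname{Var}R'=\sum_k\mathbb E\xi_k^2\le\sum_k\omega_k^2\,\tau(1+\tau)^{k-1}=\frac{\tau(2+\tau)}{(d-1)^2}\sum_{r\ge1}\Big(\frac{1+\tau}d\Big)^{2r-2}=V.$$

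Chebyshev's inequality gives the tail bound.

For independent entries of variance $\delta^2$, both parts of (8) are equalities. Take $B$ as in (6) with $B_0=I$. As $\varepsilon\to0$, we have $G_k\to I$ and $\mathbb E\xi_k^2\to\omega_k^2\tau(1+\tau)^{k-1}$ for each $k$. By Fatou's lemma and the upper bound, $\operatorname{Var}R'\to V$.

*Part (b).* Now $0\le R'\le n/(d-1)$, so $\mathbb ER'=R$ and (10) hold for every $d>1$. Reveal the rows of each $T_k$ one at a time. The increment for row $i$ is

$$\omega_k\sum_j\big((B'_k)_{ij}-B_{ij}\big)(G_k\Pi_{k-1})_{ji}.$$

The matrix $G_k\Pi_{k-1}$ is sub-stochastic. The increment is therefore a difference of two numbers in $[0,\omega_k]$, and its absolute value is at most $K=1/(d-1)$. The conditional variances sum to at most

$$\sum_k\omega_k^2\delta^2\|G_k\Pi_{k-1}\|_F^2\le\tau\sum_k\omega_k^2=v.$$

By Freedman (1975), a martingale with increments bounded by $K$ and total conditional variance at most $v$ deviates from its initial value by at least $a$ with probability at most $2\exp(-a^2/(2v+2Ka/3))$. ∎

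## A.6 The Missing Factor in the Earlier Concentration Bound

Let $n\ge1000$ be a multiple of 5. Let $B$ be block diagonal with $5\times5$ blocks whose entries all equal $1/5$. Then $d=5$, $B^2=B$, $\sum_iB_{ij}^2=1/5$, and $\|B\|_F^2=n/5$. Take $T_k=\delta N_k$, where all entries of all $N_k$ are independent standard Gaussians. For small $\delta$, the hypotheses of Theorem 2 of Fu et al. hold.

As $\delta\to0$, each $\xi_k/\delta$ tends in $L^2$ to $\omega_k\operatorname{tr}(N_kG_kB^{k-1})$. For $\tau\le1$, its second moment is at most $n\omega_k^22^{k-1}$, which is summable in $k$. So $(R'-R)/\delta$ tends to a centered Gaussian with variance $\sigma^2\ge\omega_1^2\|B\|_F^2=n/80$. For $a=\delta\sigma$, the probability $\Pr(|R'-R|\ge a)$ tends to $\Pr(|N(0,1)|\ge1)>0.31$. The printed bound equals $15/(4\sigma^2)\le300/n\le0.3$, so it fails for all sufficiently small $\delta$. ∎
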